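\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
 \LARGE \textbf{STAR DISCREPANCY BOUNDS OF DOUBLE INFINITE MATRICES GENERATED BY FEW RANDOM BITS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. In 2014 L\"obbe constructed a random double infinite matrix all of whose $N\times d$ projections have, with high probability, star discrepancy $\mathcal{O}(\sqrt{d/N})$. Simulating one projection takes about $Nd\log d$ random digits. For every $\varepsilon\in(0,1)$ we construct a matrix which, with probability at least $1-\varepsilon$, satisfies the bound $C\sqrt{d/N}$ for all $N$ and $d$, where $C$ is absolute. Its $N\times d$ projection is computed in time polynomial in $N$, $d$ and $1/\varepsilon$ from $\mathcal{O}(d\log\log(4+N/d))$ random bits. Its first $d$ columns, with all their infinitely many entries, depend on only $\mathcal{O}(d\log(2d))$ bits. The best earlier unconditional bound known to us, due to Suzuki, is at least quadratic in $d$ and concerns a single pair $(N,d)$. We also show that no random bits are needed if time $2^{\mathcal{O}(d)}N^{\mathcal{O}(1)}$ is allowed.
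\end{abstract}

\vspace{5ex}

\section{Introduction}

\subsection*{Star discrepancy}

Let $\lambda$ be the Lebesgue measure and write $[0,y)=\prod_{i=1}^d[0,y_i)$. For a probability measure $\mu$ on $[0,1)^d$ put
\begin{equation*}
 D^*(\mu)=\sup_{y\in[0,1)^d}\bigl|\mu([0,y))-\lambda([0,y))\bigr|.
\end{equation*}
The star discrepancy $D^*_N(x_1,\ldots,x_N)$ of $N$ points, not necessarily distinct, is the value of $D^*$ at their empirical measure. By the Koksma-Hlawka inequality it controls the error of the equal weight integration rule with these nodes. Halton sequences and other classical constructions achieve the order $(\log N)^d/N$ for fixed $d$ (see \cite{N92}), but this expression is small only when $N$ is at least exponential in $d$.

In this paper $\log$ is the logarithm to base $2$, all implied constants are absolute, and time is measured in bit operations.

\subsection*{Inverse of the star discrepancy}

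Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} proved that for all $N$ and $d$ some point set satisfies
\begin{equation}
 \label{hnww}
 D^*_N(x_1,\ldots,x_N)\leq C\sqrt{d/N}.
\end{equation}
Hence $\mathcal{O}(d\delta^{-2})$ points suffice for discrepancy $\delta$. Among bounds which are polynomial in $d$ and $1/\delta$, the exponent of $d$ is optimal by Hinrichs \cite{H04} and the exponent of $1/\delta$ is optimal by Dick \cite{D26}.

The proof of (\ref{hnww}) is probabilistic. The deterministic algorithm of Doerr, Gnewuch and Srivastav \cite{DGS05} has a running time of order $(Cd\log d)^d\delta^{-2(d+2)}$. In the later algorithms of \cite{DGKP08,DGW10} the exponent of $1/\delta$ still grows with $d$. Dick and Pillichshammer \cite{DP26b} showed that Korobov's explicit $p$-sets reach discrepancy $\delta$ with $(2d)^{\mathcal{O}(\log(2/\delta))}$ points.

\subsection*{Double infinite matrices}

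A matrix $(x_{n,i})_{n,i\geq1}$ with entries in $[0,1)$ describes a point set to which both points and coordinates can be added. The rows of its $N\times d$ projection $(x_{n,i})_{n\leq N,i\leq d}$ are $N$ points in $[0,1)^d$, and we denote their star discrepancy by $D^d_N(x_{n,i})$. Matrices with independent entries were studied in \cite{D07,DGKP08,AW,FGW23}. The law of the iterated logarithm prevents them from satisfying (\ref{hnww}) for all $N$.

Aistleitner \cite{A13} obtained (\ref{hnww}) for all $N$ and $d$ by using Halton points where $n$ is large in terms of $i$, and independent entries elsewhere. L\"obbe \cite[Theorem 1.1]{L14} replaced the independent entries by lacunary sequences. He proved that, with probability at least $1-\varepsilon$,
\begin{equation}
 \label{loebbe}
 D^d_N(x_{n,i})\leq\bigl(2576+357\ln(1/\varepsilon)\bigr)\sqrt{d/N}\qquad\text{for all }N,d\geq1.
\end{equation}

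\subsection*{The number of random bits}

The purpose of L\"obbe's construction is to save random digits. At a precision of $H$ digits it needs $\mathcal{O}(dH+Nd\log d)$ of them instead of $NdH$. For one prescribed pair $(N,d)$, Suzuki \cite{S26} recently obtained (\ref{hnww}) with constant probability from
\begin{equation}
 \label{suzuki}
 \mathcal{O}\bigl(d^2(1+\log(1+N/d))\log N\bigr)
\end{equation}
bits, using points of bounded independence. This is the best unconditional bound for a polynomial time construction that we know of. The result of G\'omez, G\'omez-P\'erez and Pillichshammer \cite{GGP21} assumes a secure pseudorandom generator, and the random unions of lattice point sets in \cite{DP26a,DD26} come with the weaker bound $\mathcal{O}(d\log N/\sqrt N)$.

\subsection*{Main result}

We keep the extensibility in both directions and reduce the number of bits to almost linear in $d$, uniformly in $N$.

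\begin{theorem}
 \label{main}
 There is an absolute constant $C$ with the following property. For every $\varepsilon\in[0,1)$ there is a matrix $(x_{n,i})_{n,i\geq1}$ of dyadic rationals in $[0,1)$, defined as a function of independent fair bits, such that:
 \begin{enumerate}
  \item[(i)] With probability at least $1-\varepsilon$ we have
  \begin{equation*}
   D^d_N(x_{n,i})\leq C\sqrt{d/N}\qquad\text{for all }N,d\geq1.
  \end{equation*}
  \item[(ii)] The $N\times d$ projection depends on at most $Cd\log\log(4+N/d)$ bits, and the entire first $d$ columns depend on at most $Cd\log(2d)$ bits. If $\varepsilon=0$, no bits are used.
  \item[(iii)] The $N\times d$ projection can be computed exactly from these bits in time at most $(2Nd\min\{2^d,1/\varepsilon\})^C$.
 \end{enumerate}
\end{theorem}

Here $1/0=\infty$. One algorithm serves for all $\varepsilon$; it receives $\lceil\log(2/\varepsilon)\rceil$ as a parameter. If an arbitrarily small loss in the exponent is accepted, a bounded number of bits per column is enough.

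\begin{theorem}
 \label{second}
 Let $\alpha$ be the reciprocal of an integer which is at least $32$. Theorem \ref{main} also holds with the bound $C(d/N)^{1/2-\alpha}$ in (i) and with the additional property that the entire first $d$ columns depend on at most $Cd\log(1/\alpha)$ bits. The constant $C$ does not depend on $\alpha$.
\end{theorem}

Taking $N=\lceil C^2d\delta^{-2}\rceil$ and $\varepsilon\in\{1/2,0\}$ in Theorem \ref{main} gives the following.

\begin{corollary}
 Let $d\geq1$ and $0<\delta\leq1/4$. A set of $\mathcal{O}(d\delta^{-2})$ points in $[0,1)^d$ with star discrepancy at most $\delta$ can be generated, with probability at least $1/2$, in time $(d/\delta)^{\mathcal{O}(1)}$ from $\mathcal{O}(d\log\log(1/\delta))$ random bits. Such a set can also be found deterministically in time $2^{\mathcal{O}(d)}\delta^{-\mathcal{O}(1)}$.
\end{corollary}

In contrast to (\ref{loebbe}), our discrepancy bound does not deteriorate as $\varepsilon\to0$. On the other hand, our matrix and its running time depend on $\varepsilon$. The constant $C$ is large and we have not computed it. We do not claim that the number of bits is optimal, and we do not obtain a deterministic polynomial time construction.

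The proofs of (\ref{loebbe}) and (\ref{suzuki}) use dyadic chaining \cite{A11}, whose last level requires a union bound over $(N/d)^{\Omega(d)}$ sets. This is too many for the number of bits at our disposal. The main new step, in Section \ref{tests}, is to write the pieces of an anchored box, up to a small error, as rescaled averages of only $2^{\mathcal{O}(d)}N^{\mathcal{O}(1)}$ test sets. Section \ref{sampling} provides a sampler which treats that many sets correctly. In Section \ref{proof} we use both tools to double the number of columns again and again. As in \cite{A13,L14}, the entries with $n$ very large in terms of $i$ come from a classical low-discrepancy construction.

\vspace{5ex}

\section{Preliminaries}

The supremum defining $D^*$ does not change if $y$ ranges over the closed cube. Hence deleting coordinates does not increase $D^*$. A \emph{box} is a product of intervals $[a_i,b_i)$. In dimension $s$, inclusion and exclusion gives $|\mu(B)-\lambda(B)|\leq2^sD^*(\mu)$ for every box $B$. A box is \emph{dyadic} if its sides have the form $[a2^{-l},(a+1)2^{-l})$. Binary expansions never end in an infinite string of ones. The \emph{density} of a subset of a finite set is its relative cardinality.

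We identify $\mathbb{F}_{2^a}$ with $\{0,1\}^a$. This field can be constructed deterministically in time polynomial in $a$ \cite{S90}. The values at distinct points of a uniformly random polynomial of degree less than $q$ are uniform and $q$-wise independent.

\begin{lemma}[{\cite[Lemma 2.3]{BR94}}]
 \label{br}
 Let $q\geq4$ be even. Let $Z$ be a sum of $q$-wise independent random variables with values in $[0,1]$, and let $\sigma=\mathbb{E}Z$. Then for $A>0$
 \begin{equation*}
  \mathbb{P}(|Z-\sigma|\geq A)\leq8\left(\frac{q\sigma+q^2}{A^2}\right)^{q/2}.
 \end{equation*}
\end{lemma}

\begin{lemma}[{\cite{GUV09,Z97}}]
 \label{ext}
 For an integer $w\geq1$ and $0<\eta\leq1/2$ there are an integer $u=\mathcal{O}(\log(w/\eta))$ and a map $\Ex:\{0,1\}^{5w}\times\{0,1\}^u\to\{0,1\}^w$, computable in time polynomial in $w/\eta$, with the following property. If $E\subseteq\{0,1\}^w$ and $V\in\{0,1\}^{5w}$ is uniform, then the densities of $E$ and $\{z:\Ex(V,z)\in E\}$ differ by more than $\eta$ with probability at most $2^{1-3w}$.
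\end{lemma}

\textit{Proof.} By \cite[Theorem 1.5]{GUV09} there is an explicit map with these lengths which is an extractor for min-entropy $2w$ with error $\eta$. In particular, $\Ex(V,z)$ is within total variation distance $\eta$ of the uniform distribution whenever $V$ is uniform on a set of at least $2^{2w}$ strings and $z$ is independent and uniform. So fewer than $2^{2w}$ strings $V$ overestimate the density of $E$ by more than $\eta$, and likewise for underestimates. \eop

We may increase $u$ by adding bits which $\Ex$ ignores. The remaining lemmas of this section are versions of standard facts, in the form in which we need them.

\begin{lemma}
 \label{dyadic}
 Let $H\geq1$ be an integer and let $\mu$ be a probability measure on $[0,1)^s$ with $|\mu(B)-\lambda(B)|\leq\eta$ for all dyadic boxes $B$ of volume at least $2^{-H}$. Then $D^*(\mu)\leq\binom{H+s}{s}(\eta+2^{-H})$.
\end{lemma}

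\textit{Proof.} Fix $y$. Given $x$, compare the binary digits of $x_1$ and $y_1$ up to their first disagreement, then those of $x_2$ and $y_2$, and so on. Stop after $s$ disagreements or $H$ comparisons. The points $x$ with the same record of agreements and disagreements form a dyadic box of volume at least $2^{-H}$. There are at most $\sum_{i\leq s}\binom Hi\leq\binom{H+s}{s}$ records. A box with $s$ disagreements lies inside $[0,y)$ or is disjoint from it. Any other box has volume $2^{-H}$ and $\mu$-measure at most $\eta+2^{-H}$. So each box contributes at most $\eta+2^{-H}$ to the error on $[0,y)$. \eop

For $1\leq s\leq m/256$ we have
\begin{equation}
 \label{binom}
 2^s\binom{m+s}{s}\leq\bigl(2e(1+m/s)\bigr)^s\leq(514e)^{m/256}\leq2^{m/16}.
\end{equation}

\begin{lemma}
 \label{net}
 For integers $1\leq s\leq m/256$ one can compute in time $2^{\mathcal{O}(m)}$ a set of $2^m$ points in $[0,1)^s$ with dyadic rational coordinates and star discrepancy at most $2^{-11m/16}$.
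\end{lemma}

\textit{Proof.} We build a digital net by the Gilbert-Varshamov argument. Let $H=\lceil3m/4\rceil$. Choose vectors $c_{i,l}\in\mathbb{F}_2^m$ for $1\leq i\leq s$ and $1\leq l\leq H$ in lexicographic order, such that $c_{i,l}$ is outside the span of
\begin{equation*}
 \{c_{i',l'}:i'<i,\ l'\leq l_{i'}\}\cup\{c_{i,l'}:l'<l\}
\end{equation*}
whenever $l_1,\ldots,l_{i-1}\geq0$ and $l_1+\cdots+l_{i-1}+l\leq H$. By (\ref{binom}) this excludes at most $\binom{H+s}{s}2^{H-1}<2^m$ vectors, so exhaustive search succeeds. For $n\in\mathbb{F}_2^m$ take the point whose $i$-th coordinate has the digits $c_{i,1}\cdot n,\ldots,c_{i,H}\cdot n$. Every dyadic box of volume at least $2^{-H}$ imposes linearly independent conditions on $n$. Now apply Lemma \ref{dyadic} with $\eta=0$, and (\ref{binom}). \eop

\begin{lemma}
 \label{bias}
 For integers $1\leq s\leq v$ there is a map $\Phi:\{0,1\}^{200v}\to[0,1)^s$ with dyadic rational values, computable in time polynomial in $v$, such that the image $\pi$ of the uniform distribution satisfies $D^*(\pi)\leq2^{-40v}$.
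\end{lemma}

\textit{Proof.} We use the powering construction of \cite{AGHP92}. Let $H=50v$ and read the input as a pair $\xi,\zeta\in\mathbb{F}_{2^{2H}}$. Use the bits $\Tr(\zeta\xi^j)$, $0\leq j<sH$, as the first $H$ digits of the $s$ coordinates, and let all other digits be zero. A nonempty sum of these bits modulo $2$ equals $\Tr(\zeta P(\xi))$ with a nonzero polynomial $P$ of degree less than $sH$. Given $\xi$, it is unbiased unless $P(\xi)=0$, which has probability at most $sH2^{-2H}\leq2^{-H}$. By Fourier inversion Lemma \ref{dyadic} applies with $\eta=2^{-H}$. Finally $\binom{H+s}{s}\leq(51e)^v\leq2^{8v}$. \eop

\vspace{5ex}

\section{Sampling with few random bits}
\label{sampling}

From now on let $\alpha=0$ (for Theorem \ref{main}) or let $\alpha$ be as in Theorem \ref{second}. In this section $k\geq16$ and $M$ are powers of two with $2k\leq M\leq2^k$. Put
\begin{equation*}
 r=M/k,\qquad\Gamma=\min\{\log r,\ 4/\alpha\}.
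\end{equation*}
A \emph{test} is a sequence $E_1,\ldots,E_M$ of subsets of $\{0,1\}^k$. We write $p_n$ for the density of $E_n$ and $p$ for the mean of the $p_n$. Strings $X_1,\ldots,X_M$ \emph{pass} the test if
\begin{equation}
 \label{pass}
 \left|\frac1M\sum_{n=1}^M\mathbf{1}_{E_n}(X_n)-p\right|\leq Kr^{\alpha-1/2}\bigl(p^{1/4}+r^{-1/4}\bigr).
\end{equation}

\begin{lemma}
 \label{sampler}
 For a suitable absolute constant $K$ the following holds.
 \begin{enumerate}
  \item[(a)] From $\mathcal{O}(k\log(2\Gamma))$ random bits one can compute in time $M^{\mathcal{O}(1)}$ strings $X_1,\ldots,X_M$ which pass each fixed test with probability at least $1-2^{-k}$. The computation does not refer to the test.
  \item[(b)] Given a list of at most $2^k$ tests, one can compute deterministically in time $2^{\mathcal{O}(k)}$ strings $X_1,\ldots,X_M$ which pass all of them.
 \end{enumerate}
\end{lemma}

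Part (a) describes an averaging sampler in the sense of \cite{BR94}. For the error $\mathcal{O}(r^{-1/2})$, the sampler of Xun and Zuckerman \cite[Theorem 2]{XZ} uses $\mathcal{O}(k\log M)$ bits, and the generator of Gopalan, Kane and Meka \cite{GKM18} uses $\mathcal{O}(k\log^2k)$. With a loss of a small power of $M$ in the error, $\mathcal{O}(k)$ bits suffice \cite[Theorem 1]{XZ}. Shortening strings by an extractor is an idea of Nisan and Zuckerman \cite{NZ96}, also used in \cite{XZ}. Doubly exponential sequences of scales occur, for example, in \cite{KMN11}.

\medskip
\textit{Proof of (a).} We first treat tests consisting of subsets of a field $\mathbb{F}=\mathbb{F}_{2^a}$, where $\log M\leq a=\mathcal{O}(\log M)$, and construct elements $Y_1,\ldots,Y_M\in\mathbb{F}$ for them.

\medskip
\emph{Step 1: the construction.} Let $h$ be the power of two with $\log k\leq h<2\log k$, so that $4\leq h\leq k$. Define
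\begin{equation*}
 e_0=\max\left\{1,\left\lfloor\tfrac\alpha2\log r\right\rfloor\right\},\qquad e_{i+1}=\min\left\{\left\lceil\tfrac98e_i\right\rceil,\log r\right\},\qquad t_i=2^{e_i},
\end{equation*}
and stop at the first index $T$ with $e_T=\log r$. We have $(\log r)/e_0\leq\Gamma$. Therefore $T+1=\mathcal{O}(\log(2\Gamma))$. Moreover $T+1\leq k$, $\sum_i1/e_i=\mathcal{O}(1/e_0)$, and
\begin{equation}
 \label{scales}
 t_0\leq2r^{\alpha/2},\qquad2\leq t_i/t_{i-1}\leq2t_i^{1/8}\quad(1\leq i\leq T).
\end{equation}
For $0\leq i\leq T$ divide $\{1,\ldots,M\}$ into $M_i=kt_i/h$ consecutive \emph{segments of level $i$}, each of length $M/M_i$. These partitions are nested, and the segments of level $T$ have length $h$. Put $Q=36h$ and
\begin{equation*}
 q_i=24\left\lceil\frac{\log(kt_i)}{e_i}\right\rceil\leq24\left(2+\frac h{e_i}\right)\leq Q,\qquad j_i=\left\lceil\frac{3k}{\log(kt_i)}\right\rceil\leq\frac{7k}h.
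\end{equation*}
Let $\Ex_i$ be the map of Lemma \ref{ext} for $w_i=\max\{k,q_ia\}$ and $\eta_i=(kt_i)^{-2}$. Since $w_i=\mathcal{O}(k^2)$, we may take the length $u_i$ of its second argument to satisfy $\log M_i\leq u_i=\mathcal{O}(\log(kt_i))$.

Label the indices $n$ by distinct elements of $\mathbb{F}$, and the segments of level $i$ by distinct elements of $\mathbb{F}_{2^{u_i}}$. Choose, independently and uniformly, strings $V_i\in\{0,1\}^{5w_i}$ and polynomials $U_i$ of degree less than $j_i$ over $\mathbb{F}_{2^{u_i}}$. For a segment $I$ of level $i$ let $P_I$ be the polynomial over $\mathbb{F}$ of degree less than $q_i$ whose coefficients are given by the first $q_ia$ bits of $\Ex_i(V_i,U_i(I))$. Set
\begin{equation*}
 Y_n=\sum_{I\ni n}P_I(n),
\end{equation*}
where the sum contains one segment of each level.

As $a=\mathcal{O}(k)$ and $kt_i\leq2^k$, the number of bits used is
\begin{equation*}
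 \sum_{i=0}^T(5w_i+j_iu_i)=\mathcal{O}\left((T+1)k+\frac{h\log M}{e_0}\right)=\mathcal{O}\bigl(k\log(2\Gamma)+h^2+h\Gamma\bigr).
\end{equation*}
Here $h^2=\mathcal{O}(k)$. If $\Gamma\leq\sqrt k$, then $h\Gamma=\mathcal{O}(k)$. Otherwise $h\leq4\log\Gamma$, and $\Gamma\leq k$ holds in any case. So the total is $\mathcal{O}(k\log(2\Gamma))$.

\medskip
\emph{Step 2: few segments are bad.} Fix a test. Put $\sigma_I=\sum_{n\in I}p_n$ and $S_I=\sum_{n\in I}\mathbf{1}_{E_n}(Y_n)-\sigma_I$. Call a segment $I$ of level $i$ \emph{bad} if
\begin{equation*}
 |S_I|\geq t_i^{1/8}\sqrt{Q\sigma_I+Q^2},
\end{equation*}
and \emph{good} otherwise. Fix $i$ and condition on the random choices at all other levels. Whether $I$ is bad then depends only on $P_I$. If $P_I$ were uniform, the $Y_n$ with $n\in I$ would be uniform and $q_i$-wise independent. By Lemma \ref{br}, the strings in $\{0,1\}^{w_i}$ which make $I$ bad therefore have density at most
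\begin{equation*}
 8t_i^{-q_i/8}\leq8(kt_i)^{-3}\leq\eta_i.
\end{equation*}
By Lemma \ref{ext}, except with probability $M_i2^{1-3k}\leq2^{1-2k}$, the string $V_i$ is such that each segment $I$ of level $i$ is made bad by at most a fraction $2\eta_i$ of the values of $U_i(I)$. These values are $j_i$-wise independent. For such a $V_i$, the probability that at least $j_i$ segments of level $i$ are bad is thus at most
\begin{equation*}
 (2\eta_iM_i)^{j_i}\leq(kt_i)^{-j_i}\leq2^{-3k}.
\end{equation*}
Hence, except with probability $3k2^{-2k}$, every level has at most $7k/h$ bad segments. Assume that this is the case.

\medskip
\emph{Step 3: the error.} Let $\mathcal{G}_i$ consist of the good segments of level $i$ which are not contained in a good segment of a smaller level. The segments in $\bigcup_i\mathcal{G}_i$ are disjoint. An index which they do not cover lies in a bad segment of level $T$, so there are at most $7k$ such indices. By the Cauchy-Schwarz inequality,
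\begin{equation}
 \label{cs}
 \sum_{I\in\mathcal{G}_i}|S_I|\leq t_i^{1/8}\left(\Bigl(Q|\mathcal{G}_i|\sum_{I\in\mathcal{G}_i}\sigma_I\Bigr)^{1/2}+Q|\mathcal{G}_i|\right).
\end{equation}
For $i=0$ we use $|\mathcal{G}_0|\leq kt_0/h$ and (\ref{scales}), and find that (\ref{cs}) is $\mathcal{O}(r^\alpha(\sqrt{kMp}+k))$.

For $i\geq1$ every segment in $\mathcal{G}_i$ lies in a bad segment of level $i-1$. So (\ref{scales}) gives $|\mathcal{G}_i|\leq14(k/h)t_i^{1/8}$. These segments cover at most $14Mt_i^{-7/8}$ indices, whence
\begin{equation*}
 \sum_{I\in\mathcal{G}_i}\sigma_I\leq M\min\{p,14t_i^{-7/8}\}\leq4Mp^{1/2}t_i^{-7/16}.
\end{equation*}
Thus (\ref{cs}) is $\mathcal{O}(\sqrt{kM}\,p^{1/4}t_i^{-1/32}+kt_i^{1/4})$. The $t_i$ grow at least geometrically and $t_T=r$. Summing over $i$ and dividing by $M$ gives (\ref{pass}) for the $Y_n$, with an absolute constant.

\medskip
\emph{Step 4: strings of length $k$.} Take $\Ex$ from Lemma \ref{ext} with $w=k$ and $\eta=1/M$, and let $a$ be the length of its second argument, increased if necessary to $\log M$. With $5k$ further bits $V$ set $X_n=\Ex(V,Y_n)$. Given a test in $\{0,1\}^k$, condition on $V$ and apply the above to the sets $\{z\in\mathbb{F}:\Ex(V,z)\in E_n\}$. Except with probability $M2^{1-3k}\leq2^{1-2k}$, their mean density differs from $p$ by at most $1/M\leq1/r$. This only changes the constant in (\ref{pass}). The total failure probability is at most $(3k+2)2^{-2k}\leq2^{-k}$, and all computations take time $M^{\mathcal{O}(1)}$.

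\medskip
\textit{Proof of (b).} We use the method of conditional expectations, as in \cite{R88}. For each test put $f_n=\mathbf{1}_{E_n}-p_n$ and choose a power $\tau$ of $1/2$ with $1/4\leq\tau\sqrt{1+rp}\leq1/2$. Let
\begin{equation*}
 \Psi_n=\sum_{\text{tests}}\ \sum_{\pm}\ \prod_{n'\leq n}\bigl(1\pm\tau f_{n'}(X_{n'})\bigr).
\end{equation*}
The mean of $\Psi_n$ over all choices of $X_n$ is $\Psi_{n-1}$. By trying all strings we can therefore choose $X_1,X_2,\ldots$ successively with $\Psi_n\leq\Psi_{n-1}$. In exact arithmetic this takes time $2^{\mathcal{O}(k)}$.

All terms of $\Psi_M$ are positive, so each is at most $2^{k+1}\leq e^k$. Put $S=\sum_nf_n(X_n)$. From $\ln(1+z)\geq z-z^2$ for $|z|\leq1/2$ and $f_n^2\leq f_n+2p_n$ we get $\tau|S|\leq k+\tau^2(|S|+2pM)$. Hence $|S|\leq2k/\tau+4\tau pM\leq10k\sqrt{1+rp}$, which implies (\ref{pass}) for $K\geq10$. \eop

\vspace{5ex}

\section{Test sets for anchored boxes}
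\label{tests}

We split $[0,y)$ according to the number of digits of $y$, beyond a coarse description, that are needed to compare a point with $y$.

Group the coordinates into $\mathcal{I}_0=\{1\}$ and $\mathcal{I}_g=\{2^{g-1}+1,\ldots,2^g\}$ for $g\geq1$. Let $s=2^G$ with $G\geq0$, and let $y\in[0,1)^s$. For $g\leq G$ put
\begin{equation*}
 \Lambda_g=1+\sum_{i\in\mathcal{I}_g}(1-y_i),
\end{equation*}
and let $b_g$ be the integer with
\begin{equation}
 \label{bg}
 32|\mathcal{I}_g|\leq2^{b_g}\Lambda_g<64|\mathcal{I}_g|.
\end{equation}
Since $1\leq\Lambda_g\leq2|\mathcal{I}_g|$, we have $4\leq b_g\leq g+5$. For $i\in\mathcal{I}_g$ and $l\geq0$ let $\Delta_{i,l}$ be the dyadic interval of length $2^{-(b_g+G-g+l)}$ which contains $y_i$. Define
\begin{equation*}
 \ell_i(x)=|\{l\geq0:x_i\in\Delta_{i,l}\}|,\qquad R(x)=\sum_{i=1}^s\ell_i(x),\qquad W=\prod_{i=1}^s\bigl([0,y_i)\cup\Delta_{i,0}\bigr),
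\end{equation*}
where the value $\infty$ is allowed. For $j\geq0$ put
\begin{equation*}
 A_j(y)=\{x\in[0,y):R(x)=j\},\qquad B_j(y)=\{x\in W:R(x)\geq j\}.
\end{equation*}
Clearly $A_j(y)\subseteq B_j(y)$. Call a probability measure $\mu$ on $[0,1)^s$ \emph{$J$-regular} if
\begin{equation*}
 \mu(B_j(y))\leq\sqrt2\cdot2^{-j/2}\qquad\text{for all }y\in[0,1)^s\text{ and }0\leq j\leq J.
\end{equation*}
Doubling the dimension improves the constant $\sqrt2$. This will leave room for the sampling error.

\begin{lemma}
 \label{regular}
 Let $G\geq1$, let $\mu$ be a $(J+1)$-regular measure on $[0,1)^{s/2}$, and let $\nu=\mu\otimes\lambda$ on $[0,1)^s$. Then $\nu(B_j(y))\leq1.1\cdot2^{-j/2}$ for all $y$ and $0\leq j\leq J$. Moreover $\lambda(B_j(y))\leq1.1\cdot2^{-j/2}$ for all $G\geq0$, all $y$ and all $j\geq0$.
\end{lemma}

\textit{Proof.} Write $x=(x',x'')$ and $y=(y',y'')$, where the second parts consist of the coordinates in $\mathcal{I}_G$. Let $W''$ be the corresponding factor of $W$ and let $\xi(x'')=\sum_{i\in\mathcal{I}_G}\ell_i(x)$. For $i\in\mathcal{I}_G$ and $l\geq1$ the condition $\ell_i=l$ defines an interval of length $2^{-b_G-l}$, and within $W$ the condition $\ell_i=0$ implies $x_i<y_i$. Since $\sum_{l\geq1}2^{-l/2}<3$, (\ref{bg}) gives
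\begin{equation}
 \label{mgf}
 \int_{W''}2^{\xi/2}\,d\lambda\leq\prod_{i\in\mathcal{I}_G}\bigl(y_i+3\cdot2^{-b_G}\bigr)\leq\exp\left(1-\Lambda_G+\frac{3\Lambda_G}{32}\right)\leq e^{3/32}<1.1.
\end{equation}

Let $\Delta'_{i,l}$ and $\ell'_i$ be the objects attached to $y'$ in dimension $s/2$. For $i\leq s/2$ we have $\Delta_{i,l}=\Delta'_{i,l+1}$, and so $\ell_i=\max\{\ell'_i-1,0\}$. Suppose that $x\in B_j(y)$ and $\xi=\xi(x'')<j$. Then $\sum_{i\leq s/2}\ell_i(x)\geq j-\xi\geq1$, and hence $x'\in B_{j-\xi+1}(y')$. So the section of $B_j(y)$ at $x''\in W''$ has $\mu$-measure at most $2^{(\xi-j)/2}$. This bound is trivially true for $\xi\geq j$ as well. Integrating it and using (\ref{mgf}) proves the first claim.

For $G=0$ the second claim follows from (\ref{mgf}) and Markov's inequality. For $G\geq1$ it follows from the first claim by induction, because $1.1<\sqrt2$. \eop

Next we cut off the digits of each $y_i$ at an independent random place. Only the removal of the resulting bias is borrowed: it is the reweighting device used for randomly truncated series in Monte Carlo simulation, see \cite{RG15}.

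\begin{lemma}
 \label{family}
 Let $s=2^G$, let $m\geq1$ be an integer and put $v=s+m$. There is a family $\mathcal{T}$ of $2^{\mathcal{O}(v)}$ subsets of $[0,1)^s$, each a disjoint union of at most $2^{34v}$ boxes, which can be listed in time $2^{\mathcal{O}(v)}$ and has the following property. For every $y$, every $0\leq j\leq m$ and $S\in\{A_j(y),B_j(y)\}$ there is a random subset $S^L\subseteq S$ with
 \begin{equation*}
  \mathbb{P}(x\in S^L)=2^{-j/16}\quad\text{for all }x\in S,\qquad\mathbb{P}(S^L\notin\mathcal{T})\leq2^{-m}.
 \end{equation*}
\end{lemma}

\textit{Proof.} Let $L_1,\ldots,L_s$ be independent nonnegative integers with $\mathbb{P}(L_i\geq l)=2^{-l/16}$. Define recursively
\begin{equation}
 \label{trunc}
 \tilde\ell_i(x)=\min\Bigl\{\ell_i(x),\ j-\sum_{i'<i}\tilde\ell_{i'}(x)\Bigr\},
\end{equation}
and put $S^L=\{x\in S:\tilde\ell_i(x)\leq L_i\text{ for all }i\}$. The sum of the $\tilde\ell_i(x)$ is $\min\{R(x),j\}$, which equals $j$ on $S$. This gives the first identity.

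We claim that $S^L$ is determined by the type of $S$, by $j$, and by the intervals $\Delta_{i,l}$ with $l\leq L_i$. These intervals cut the $i$-th axis into at most $L_i+3$ pieces, and hence the cube into at most $\prod_i(L_i+3)$ boxes. The box containing $x$ determines whether $x\in W$, and it determines the numbers $\hat\ell_i=\min\{\ell_i(x),L_i+1\}$.
\begin{itemize}
 \item If $S=A_j(y)$, then $x\in S^L$ if and only if each $x_i$ lies to the left of $\Delta_{i,L_i}$ and $\sum_i\hat\ell_i=j$.
 \item If $S=B_j(y)$, run (\ref{trunc}) with $\hat\ell_i$ in place of $\ell_i(x)$. The two recursions agree until a value exceeds $L_i$, and this happens in both at the same index. So $x\in S^L$ if and only if $x\in W$, no value exceeds the corresponding $L_i$, and the values sum to $j$.
\end{itemize}
This proves the claim, and shows that $S^L$ is a union of some of these boxes.

We have $\mathbb{E}2^{L_i/32}=1+2^{-1/32}\leq2$. By Markov's inequality, $\sum_iL_i>32v$ has probability at most $2^{s-v}=2^{-m}$. Suppose that $\sum_iL_i\leq32v$. Then the number of boxes is at most $\prod_i2^{L_i+2}\leq2^{34v}$, and $S^L$ is described by the following data.
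\begin{itemize}
 \item The type of $S$, the number $j\leq m$ and the numbers $b_g\in[4,g+5]$. There are $2^{\mathcal{O}(v)}$ choices.
 \item For each $g$ and $i\in\mathcal{I}_g$, the right endpoint $1-a_i2^{-b_g}$ of the dyadic interval of length $2^{-b_g}$ containing $y_i$. Here $0\leq a_i\leq2^{b_g}(1-y_i)$, so $\sum_ia_i\leq64s$ by (\ref{bg}). There are at most $2^{65s}$ choices.
 \item The vector $(L_i)$. There are at most $2^{33v}$ choices.
 \item For each $g$ and $i\in\mathcal{I}_g$, the next $G-g+L_i$ digits of $y_i$. Since $\sum_g|\mathcal{I}_g|(G-g)=s-1$, these are at most $33v$ digits in total.
\end{itemize}
Let $\mathcal{T}$ consist of the sets which the two rules above produce from all data that obey these bounds and describe subintervals of $[0,1)$. Running through the data lists $\mathcal{T}$ in time $2^{\mathcal{O}(v)}$. \eop

\vspace{5ex}

\section{Proof of Theorems \ref{main} and \ref{second}}
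\label{proof}

For each $m\geq0$ we construct a \emph{block} with $M=2^m$ rows and infinitely many columns. We shall show that, with probability at least $1-\varepsilon$, for all $m$ and $d$ the first $d$ columns of block $m$ have star discrepancy
\begin{equation}
 \label{block}
 \mathcal{O}\bigl((d/2^m)^{1/2-\alpha}\bigr).
\end{equation}
The matrix is then assembled from the blocks. We use two absolute constants: a power of two $\kappa$, chosen first, and an integer $J_0$ with $2^{J_0}\geq2\kappa$.

\subsection*{Construction of a block}

For $m<256$ all entries are zero. Let $m\geq256$ and $G_0=\lfloor\log(m/256)\rfloor$. Fill the first $2^{G_0}$ columns with the points of Lemma \ref{net}. For $G_0<G\leq m-J_0$ the columns in $\mathcal{I}_G$ are filled by \emph{stage $G$}, described next. All remaining columns are zero. Let $\mu_G$ be the empirical measure of the rows, restricted to the first $2^G$ columns.

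In stage $G$ put
\begin{equation*}
 s=2^G,\qquad v=s+m,\qquad k=\kappa s,\qquad J=m-G.
\end{equation*}
As $G>G_0$, we have
\begin{equation}
 \label{msmall}
 m<256s,\qquad v<257s.
\end{equation}
Let $\mathcal{T}$ be the family of Lemma \ref{family}. By (\ref{msmall}) we can fix $\kappa$ so large that $k\geq200v$ and $|\mathcal{T}|\leq2^{k/2}$. Then $M\leq2^k$ and $r=M/k=2^J/\kappa\geq2$, so Lemma \ref{sampler} is applicable.

Let $\Phi:\{0,1\}^k\to[0,1)^{s/2}$ and $\pi$ be given by Lemma \ref{bias} with this $v$, where surplus input bits are ignored. Let $x'_1,\ldots,x'_M\in[0,1)^{s/2}$ be the rows constructed so far. Each $F\in\mathcal{T}$ defines the test
\begin{equation*}
 E_n=\{X\in\{0,1\}^k:(x'_n,\Phi(X))\in F\},\qquad1\leq n\leq M.
\end{equation*}
Put $d_0=\lceil\log(2/\varepsilon)\rceil$, with $d_0=\infty$ for $\varepsilon=0$. Let $\omega_1,\omega_2,\ldots$ be independent sequences of fair bits.
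\begin{itemize}
 \item If $s<d_0$, compute $X_1,\ldots,X_M$ by Lemma \ref{sampler}(b) for these tests.
 \item If $s\geq d_0$, compute them by Lemma \ref{sampler}(a) from an initial segment of $\omega_G$. \emph{The same sequence $\omega_G$ is used for all $m$.}
\end{itemize}
Extend row $n$ to $(x'_n,\Phi(X_n))$. The stage \emph{succeeds} if all tests are passed.

The tests of stage $G$ depend only on $\omega_1,\ldots,\omega_{G-1}$. So a stage with $s\geq d_0$ fails with probability at most $2^{-k/2}$, and the other stages never fail. By (\ref{msmall}), stage $G$ occurs in fewer than $256s$ blocks. The probability that any stage of any block fails is therefore at most
\begin{equation*}
 \sum_{s\geq d_0}256s\,2^{-100s}\leq\sum_{s\geq d_0}2^{-s}\leq\varepsilon.
\end{equation*}
For the discrepancy estimates we assume that all stages succeed.

\subsection*{The discrepancy of a block}

We prove by induction on $G$ that $\mu_G$ is $(m-G)$-regular, and estimate $D^*(\mu_G)$ along the way.

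Let first $G=G_0$, $s=2^{G_0}$ and $j\leq m$. The set $B_j(y)$ arises from the box $W$ by removing the disjoint boxes $\{x\in W:\ell_i(x)=l_i\text{ for all }i\}$ with $l_1+\cdots+l_s<j$. At most $\binom{m+s}{s}$ boxes are involved. Lemmas \ref{net} and \ref{regular} and (\ref{binom}) give
\begin{equation*}
 \mu_{G_0}(B_j(y))\leq1.1\cdot2^{-j/2}+2^{m/16}2^{-11m/16}\leq\sqrt2\cdot2^{-j/2}.
\end{equation*}

Now consider stage $G$, and suppose that $\mu_{G-1}$ is $(J+1)$-regular. Put
\begin{equation*}
 \nu=\mu_{G-1}\otimes\lambda,\qquad\theta=2^{-(1/2-\alpha)J}.
\end{equation*}
The test belonging to $F\in\mathcal{T}$ has mean density $p=(\mu_{G-1}\otimes\pi)(F)$. Every section of $F$ is a disjoint union of at most $2^{34v}$ boxes. Hence $|p-\nu(F)|\leq2^{34v}2^s2^{-40v}\leq2^{-J}$. So (\ref{pass}) yields
\begin{equation}
 \label{testbound}
 |\mu_G(F)-\nu(F)|\leq K_1\theta\bigl(\nu(F)^{1/4}+2^{-J/4}\bigr)\qquad\text{for all }F\in\mathcal{T},
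\end{equation}
where $K_1\geq1$ depends only on $K$ and $\kappa$, and not on $J_0$.

Let $0\leq j\leq J$ and $S\in\{A_j(y),B_j(y)\}$, and take $S^L$ from Lemma \ref{family}. Since $S^L\subseteq B_j(y)$, Lemma \ref{regular} gives $\nu(S^L)\leq1.1\cdot2^{-j/2}$. If $S^L\in\mathcal{T}$, then (\ref{testbound}) bounds $|\mu_G(S^L)-\nu(S^L)|$ by $3K_1\theta2^{-j/8}$. Otherwise this difference is at most $1$, and this case has probability at most $2^{-m}\leq\theta2^{-j/8}$. Taking the expectation over $L$ alone, we obtain
\begin{equation}
 \label{key}
 |\mu_G(S)-\nu(S)|=2^{j/16}\bigl|\mathbb{E}\bigl(\mu_G(S^L)-\nu(S^L)\bigr)\bigr|\leq4K_1\theta2^{-j/16}.
\end{equation}

As $\alpha\leq1/32$ and $j\leq J$, we have $\theta2^{-j/16}\leq2^{-J/32}2^{-j/2}$. Fix $J_0$ so large that also $4K_12^{-J_0/32}\leq0.3$. Then (\ref{key}) gives $\mu_G(B_j(y))\leq1.4\cdot2^{-j/2}$. Thus $\mu_G$ is $J$-regular, which completes the induction step.

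The box $[0,y)$ is the disjoint union of $A_0(y),\ldots,A_{J-1}(y)$ and a subset of $B_J(y)$. Both $\mu_G$ and $\nu$ give this subset a measure of at most $\sqrt2\cdot2^{-J/2}\leq\sqrt2\,\theta$. Summing (\ref{key}) over $j$ shows that
\begin{equation*}
 |\mu_G([0,y))-\nu([0,y))|\leq100K_1\theta.
\end{equation*}
Since $D^*(\nu)\leq D^*(\mu_{G-1})$, it follows that
\begin{equation*}
 D^*(\mu_G)\leq D^*(\mu_{G-1})+100K_1(2^G/M)^{1/2-\alpha}.
\end{equation*}
We started from $D^*(\mu_{G_0})\leq M^{-11/16}$, which gives (\ref{block}) for $d\leq2^{G_0}$. Summing the geometric series gives (\ref{block}) for $G_0<\lceil\log d\rceil\leq m-J_0$. In all other cases, including $m<256$, the ratio $d/2^m$ is bounded below by a positive absolute constant, and (\ref{block}) is trivial.

\subsection*{The double infinite matrix}

We use the first column as a time coordinate, following Roth \cite{R54}. Sort the rows of each block by their first entry, breaking ties by the original order, and then delete the first column. That column is not random, so the order is not random either. The rows $2^m,\ldots,2^{m+1}-1$ of $(x_{n,i})$ are the resulting rows of block $m$.

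Fix $d$, and let $\delta$ be the star discrepancy of the first $d+1$ columns of block $m$ before the deletion. Let $1\leq M'\leq M$, and let $t$ be the deleted entry of the $M'$-th sorted row. For $y\in[0,1]^d$ let $Z(y)$ count those among the first $M'$ rows whose first $d$ remaining entries form a point of $[0,y)$. This number lies between the numbers of original points in $[0,t)\times[0,y)$ and in $[0,t]\times[0,y)$. Hence $|Z(y)-Mt\lambda([0,y))|\leq M\delta$. The choice $y=(1,\ldots,1)$ gives $|M'-Mt|\leq M\delta$. By (\ref{block}) we conclude that
\begin{equation*}
 |Z(y)-M'\lambda([0,y))|\leq2M\delta=\mathcal{O}\bigl(d^{1/2-\alpha}2^{(1/2+\alpha)m}\bigr).
\end{equation*}
The first $N$ rows of the matrix consist of initial parts of the blocks with $2^m\leq N$. Summing over these $m$ gives $D^d_N(x_{n,i})=\mathcal{O}((d/N)^{1/2-\alpha})$ for all $N$ and $d$. This proves (i) in both theorems.

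\subsection*{Random bits and running time}

The $N\times d$ projection involves only the blocks with $2^m\leq N$ and the stages with $2^G\leq2d$. By Lemma \ref{sampler}(a) and (\ref{msmall}), all occurrences of stage $G$ together read an initial segment of $\omega_G$ of length
\begin{equation}
 \label{bits}
 \mathcal{O}\Bigl(2^G\log\bigl(2\min\{\log(N/2^G),\ 2^{G+8},\ 4/\alpha\}\bigr)\Bigr).
\end{equation}
Nothing is read unless $N\geq2^{G+J_0}$, and nothing at all is read if $\varepsilon=0$.

Let $G_1$ be the largest integer with $2^{G_1}\leq2d$, and write $G=G_1-i$. Then $\log(N/2^G)\leq i+\log(4+N/d)$. The first term of the minimum therefore bounds the sum of (\ref{bits}) over $G$ by
\begin{equation*}
 \mathcal{O}\Bigl(d\sum_{i\geq0}2^{-i}\log\bigl(2i+2\log(4+N/d)\bigr)\Bigr)=\mathcal{O}\bigl(d\log\log(4+N/d)\bigr).
\end{equation*}
The second and third terms do not depend on $N$. They show that the entire first $d$ columns depend on $\mathcal{O}(d\log(2d))$ bits and, for $\alpha>0$, on $\mathcal{O}(d\log(1/\alpha))$ bits. This proves (ii) and the additional statement of Theorem \ref{second}.

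Lemma \ref{net} and the sorting take time $N^{\mathcal{O}(1)}$. So does each random stage, because it never computes its tests. A deterministic stage takes time $2^{\mathcal{O}(k)}=2^{\mathcal{O}(s)}$, including the listing of the tests, and here $s\leq\min\{2d,d_0\}$. This proves (iii) and completes the proof of both theorems. \eop

\end{document}
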